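# MULTISTAGE STOCHASTIC PROGRAMS WITH FIXED RECOURSE: WHICH CONVEX PROGRAMS ARE DETERMINISTIC EQUIVALENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the deterministic equivalents of stationary infinite-horizon stochastic linear programs with fixed recourse, assuming rational data, finite distributions, nonnegative recourse costs and a bounded solution set at each stage. In §3 we show that the feasibility region and the epigraph of the expected recourse cost are convex and effectively closed. In §§4 and 5 we prove the converse. Every such pair, with the cost nonnegative and infinite off the region, is obtained exactly, and the data after the first recourse stage need depend only on the dimension and the discount factor. Section 6 treats finite horizons. A polytope in a unit cube of fixed dimension, whose inequalities can be listed in time $2^{O(k)}$ from $k$ bits, is the feasibility region of a program with $O(k)$ stages, fixed matrices and at most one coin toss per stage. Consequently, exact feasibility for multistage programs with independent stages is EXPTIME-complete. It requires time exponential in the number of stages, unconditionally, even when the size of a stage is fixed. Finally, §7 deals with regularity and gives a two-stage program with a finite duality gap, answering a question of Wets.

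**1. Introduction.** A stochastic program with recourse is studied through the convex program which remains when all decisions but the first have been optimized out. For two stages and fixed recourse, the properties of this deterministic equivalent are collected in Wets (1974). Under a moment condition, its objective is convex and, when finite, Lipschitz. Its feasibility region is a polyhedron if the technology matrix is fixed, and the whole program is polyhedral if the distribution is finite. For finitely many stages, see Olsen (1976).

All these results are necessary conditions. One would like a list of properties which is known to be complete, that is, a description of the convex programs which actually arise. We give one for the stationary model, in which a single block of linear constraints is repeated indefinitely. Programs of this kind are used in long-term planning [Shapiro and Ding (2020)], and their feasibility regions correspond to the controlled invariant sets of Bertsekas (1972).

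Such a program is specified by finitely many rational numbers, so one might expect only special convex sets to appear. In fact, under the assumptions of §2, the only restriction beyond convexity is that an algorithm can eventually exclude each point which does not belong to the set (Theorem 5.3). Euclidean balls, the epigraph of the exponential function, and convex sets which have no semidefinite representation are all described exactly by one repeated block of rational linear constraints. The statement has the same form as the theorems of Matiyasevich (1970) on Diophantine sets and Hochman (2009) on subshifts, but we use neither.

The construction also settles the complexity of the problem with $N$ independent stages. One can always solve the linear program which has a block of variables for every history. We show that no exact method is better than this by more than a polynomial in the worst case (Corollary 6.3). Two-stage programs are known to be #P-hard [Dyer and Stougie (2006), Hanasusanto, Kuhn and Wiesemann (2016)]. Dyer and Stougie also proved PSPACE-hardness for a multistage model, but in that model the probabilities depend on the decisions. When the dimensions and the horizon are both fixed, polynomial algorithms exist even for certain continuous distributions [Forcier, Gaubert and Leclère (2024)]. The closest lower bound we know is the EXPTIME-completeness of Markov decision problems whose horizon is written in binary [Balaji et al. (2019)]. There the states and transition matrices are part of the input. Here the matrices are fixed and the stages are listed one by one.

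Several ingredients are borrowed. Piecewise affine maps can simulate Turing machines [Moore (1990), Koiran, Cosnard and Garzon (1994)]. Monniaux (2019, 2026) puts the configurations of a machine in convex position in his work on polyhedral invariants. Ben-Tal and Nemirovski (2001) use linear relaxations in which any slack pushes a quadratic quantity in one direction. The bisection of §6 is that of Savitch (1970) and Stockmeyer and Meyer (1973). The difficulty peculiar to our problem is that linear constraints describe only the *convex hull* of the graph of a piecewise affine map, so that fractional steps are allowed. The main new step, Theorem 4.5, shows that for a suitable coding every fractional step leads to infeasibility later on.

Two limitations should be kept in mind. The characterization depends on induced constraints, and we do not characterize the subclass with relatively complete recourse. The lower bound concerns exact feasibility or exact optimality. It does not conflict with approximation methods for Lipschitz problems, such as those analyzed in Lan (2022).

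A reader interested only in finite horizons needs §2, the first paragraph of §3, §4, §5 up to Lemma 5.2, and §6.

**2. Statement of the problem.** We consider the program

$$
\begin{aligned}
\text{Find } \inf\;& cx+E\sum_{t=1}^{N}\beta^{t-1}q_ty_t\\
\text{subject to } & Ax=b,\qquad y_0=x\ge 0,\\
& T_ty_{t-1}+W_ty_t=p_t,\qquad y_t\ge0\quad\text{a.s.},\qquad t\ge 1,
\end{aligned}\tag{2.1}
$$

where $x\in R^n$, the number $N$ of recourse stages is finite or infinite, and $0<\beta\le1$. The matrices $W_t$ are fixed. The triples $\xi_t=(q_t,p_t,T_t)$ are independent, and each takes finitely many values, with positive probabilities. A *policy* chooses $y_t$ as a function of the history $(\xi_1,\dots,\xi_t)$. We assume that $q_t\ge0$ and that all data are rational.

DEFINITION 2.2. The program (2.1) is *stationary* if

(i) $N=\infty$, all $W_t$ equal one matrix $W$, and $\xi_2,\xi_3,\dots$ have the same distribution;

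(ii) $Wy=0$ and $y\ge 0$ imply $y=0$.

Condition (ii) says that the solutions of a single stage are bounded when its right-hand side is bounded. It does not require the decisions to stay bounded as $t\to\infty$.

A family of finite objects is *enumerable* if some algorithm, possibly running forever, lists its members.

DEFINITION 2.3. A set $C\subset R^k$ is *effectively closed* if its complement is the union of an enumerable family of open boxes with rational vertices.

If $C$ is effectively closed, the rational polytopes which miss $C$ form an enumerable family. Indeed, by compactness such a polytope is covered by finitely many of the listed boxes, and whether finitely many given boxes cover it can be decided. For $x\ge0$ we write $|x|=\sum_i x_i$.

**3. The deterministic equivalent program.** The *feasibility region* $K$ is the set of $x\ge0$ for which some policy satisfies the constraints in the last line of (2.1). Let $Q(x)$ be the infimum of the expected recourse cost over these policies, with $Q(x)=+\infty$ for $x\notin K$. The deterministic equivalent of (2.1) is

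$$
\text{Find }\inf\; cx+Q(x)\quad\text{subject to}\quad Ax=b,\quad x\in K. \tag{3.1}
$$

Since $A,b,c$ are arbitrary, the problem is to describe the pairs $(K,Q)$. We put $\operatorname{epi}Q=\{(x,\zeta)\mid x\ge0,\ Q(x)\le\zeta\}\subset R^{n+1}_+$.

PROPOSITION 3.2. *For a stationary program, $K$ and $\operatorname{epi}Q$ are convex and effectively closed.*

*Proof.* Let $K_N$ and $Q_N$ belong to the program cut off after $N$ stages. A policy for that program is a finite list of vectors subject to finitely many rational linear constraints. Thus $K_N$ and $\operatorname{epi}Q_N$ are rational polyhedra, which can be computed from $N$ by projection. It suffices to show that $K=\bigcap K_N$ and $\operatorname{epi}Q=\bigcap\operatorname{epi}Q_N$.

The inclusions from left to right are clear, since $q_t\ge0$. Suppose $Q_N(x)\le\zeta$ for all $N$, and choose for each $N$ an $N$-stage policy of cost at most $\zeta$. By Definition 2.2(ii) and induction on $t$, the decisions at stage $t$ lie in a bounded set independent of $N$. A diagonal subsequence therefore converges at each of the countably many histories. The limit is a feasible policy, and every partial sum of its expected cost is at most $\zeta$. Hence $Q(x)\le\zeta$. The same argument without costs applies to $K$. ∎

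For the converse we need to pass from excluded boxes to valid inequalities.

LEMMA 3.3. *Let $C\subset R^k_+$ be nonempty, convex and effectively closed. There is an enumerable family $\mathcal F$ of rational affine functions such that*

(i) *every $\ell\in\mathcal F$ is nonpositive on $C$;*

(ii) *for every $\bar x\in R^k_+\setminus C$ there are $\ell\in\mathcal F$ and $\varepsilon>0$ with $\ell(\bar x)>0$ and $\ell(x)\le-\varepsilon(1+|x|)$ on $C$.*

*Proof.* Fix $x^0\in C$ and an integer $r_0\ge|x^0|$. Let $\mu(\ell)$ be the minimum of $\ell$ on $\{x\ge0,\ |x|\le r_0\}$. Put a rational $\ell$ in $\mathcal F$ if, for some integer $r>r_0$, the set $C$ misses both polytopes

$$\{x\ge0\mid |x|\le r,\ \ell(x)\ge0\},\qquad \{x\ge0\mid |x|=r,\ \ell(x)\ge\mu(\ell)\}.$$

This family is enumerable by the remark following Definition 2.3.

Let $\ell\in\mathcal F$ and $x\in C$. If $|x|\le r$, then $\ell(x)<0$. Otherwise the segment from $x^0$ to $x$ contains a point $x'\in C$ with $|x'|=r$, and $\ell(x')<\mu(\ell)\le\ell(x^0)<0$. So $\ell$ decreases along the segment, and again $\ell(x)<0$. This proves (i).

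Given $\bar x$, take an affine $\ell_0$ which is nonpositive on $C$ and positive at $\bar x$. Decrease all its coefficients, including the constant, strictly but slightly, to obtain a rational $\ell$ with $\ell(\bar x)>0$. Then $\ell\le-\varepsilon(1+|x|)$ on $C$ for some $\varepsilon>0$. For large $r$ both polytopes miss $C$, so $\ell\in\mathcal F$. ∎

COROLLARY 3.4. *Let $K\subset R^n_+$ and $Q:R^n_+\to[0,+\infty]$ be such that $K$ and $\operatorname{epi}Q$ are convex and effectively closed. There are enumerable families $\mathcal L,\mathcal M$ of affine functions with dyadic rational coefficients such that*

$$
K=\{x\ge0\mid \ell(x)\le0\text{ for all }\ell\in\mathcal L\},\qquad
Q(x)=\sup\big(\{0\}\cup\{\ell(x)\mid\ell\in\mathcal M\}\big).\tag{3.5}
$$

*Proof.* If $K$ is empty, let $\mathcal L$ consist of the constant $1$. Otherwise apply the lemma and clear denominators.

If $Q\equiv+\infty$, let $\mathcal M$ consist of the positive integers. Otherwise apply the lemma to $\operatorname{epi}Q$, and keep the members of the form $\ell(x)-\alpha\zeta$ with $\alpha>0$. The functions in part (ii) of the lemma are among these, as one sees by letting $\zeta\to\infty$. By (i), each $\ell/\alpha$ is a minorant of $Q$. By (ii), if $0\le\zeta<Q(x)$, one of these minorants exceeds $\zeta$ at $x$. Finally, replace each minorant by the functions obtained by rounding its coefficients down to multiples of $2^{-j}$, $j=1,2,\dots$. Since $x\ge0$, the supremum is unchanged. ∎

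**4. Linear constraints which force a computation.** It is convenient to use a machine which reads at one end of a word and writes at the other.

DEFINITION 4.1. A *queue machine* has a finite set $S$ of states and a finite alphabet $D$ containing the letter $0$. A *transition* is a pair $e=(\sigma,d)\in S\times D$. To each transition are assigned a state $\sigma(e)$ and a nonempty word $\omega(e)$, of length $l(e)$. When the machine is in state $\sigma$ and its queue begins with $d$, it removes this letter, appends $\omega(e)$ at the other end, and enters state $\sigma(e)$.

The queue never becomes shorter. We shall attach labels from a finite set to the transitions, one label being called *wait*. The next lemma is standard, and we include the proof to fix the details.

LEMMA 4.2. *Consider a one-tape Turing machine with a label on each state, the halting state being labeled wait. There is a labeled queue machine with the following properties. From an input of length $k\ge1$ one can write down directly an initial queue, of length $O(k)$ and at least $4$, on which the queue machine produces the same sequence of labels as the Turing machine, apart from waits. If the Turing machine halts after $J$ steps, then from some time $O((k+J)^2)$ on the queue contains only zeros.*

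*Proof.* Write a configuration as a word $c_1\cdots c_L$ of tape symbols, padded with blanks $\square$, in which the scanned symbol is marked with the state. The next content of a cell is a function $\phi$ of the contents of that cell and its two neighbors. The queue holds $c_1\cdots c_L\#$, where $\#$ and $0$ are new letters.

The queue machine remembers the last two letters $c'',c'$ it has read, starting with $\square,\square$. On reading $c\ne\#$ it appends $\phi(c'',c',c)$. On reading $\#$ it appends $\phi(c'',c',\square)\,\phi(c',\square,\square)\,\#$ and resets its memory. One pass thus produces the next configuration, with one more cell at each end. The transition which reads the marked symbol receives the label of the mark, and all others receive wait.

As an exception, on reading the halting mark the machine appends $0$ and enters a state which it never leaves, and in which it appends $0$ for every letter read. Transitions which never occur are defined arbitrarily. The $j$th pass takes $O(k+j)$ steps, which gives the time bound. ∎

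We now code configurations by vectors. Identify $D$ with $\{0,3,6,\dots,B-3\}$, where $B\ge6$, keeping the letter $0$ as zero. The *value* of a finite or infinite word $d_0d_1\cdots$ is $\sum_i d_iB^{-i}$. It lies in $[d_0,d_0+1]\subset[0,B]$.

For a queue of length $L\ge4$, let $v$ be its value and let $w=B^{-L}$. Then $w\le\eta$, where $\eta=B^{-4}$. If $\bar\omega(e)$ denotes the value of $\omega(e)$, the transition $e=(\sigma,d)$ replaces $(v,w)$ by

$$
v'=B\big(v+\bar\omega(e)w-d\big),\qquad w'=B^{1-l(e)}w.\tag{4.3}
$$

We work with vectors $z=(\chi,v,w,r_1,r_2,r_3)\in R^S\times R^5$. The *code* of a configuration with state $\sigma$ is $(1_\sigma,v,w,v^2,vw,w^2)$, where $1_\sigma$ is a unit vector.

For a polynomial $g(v,w)$ of degree at most two, let $[g]$ be the affine function of $z$ obtained by replacing $v^2,vw,w^2$ by $r_1,r_2,r_3$. With $v',w'$ as in (4.3), define the rational affine map

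$$F_e(z)=\big(1_{\sigma(e)},\,v',\,w',\,[v'^2],\,[v'w'],\,[w'^2]\big).$$

By linearity, $[g](F_e(z))=[g(v',w')](z)$ for all $z$. Let $P_e$, for $e=(\sigma,d)$, be the box

$$\chi=1_\sigma,\quad d\le v\le d+1,\quad 0\le w\le\eta,\quad 0\le r_1\le B^2,\quad0\le r_2\le B\eta,\quad 0\le r_3\le\eta^2 .$$

Fix an initial configuration. Let $\bar z_0,\bar z_1,\dots$ be the codes along the true run, and let $e_t=(\sigma_t,d_t)$ be its transitions. Then $\bar z_t\in P_{e_t}$ and $\bar z_{t+1}=F_{e_t}(\bar z_t)$.

DEFINITION 4.4. A *relaxed run* of length $H\le\infty$ is a sequence $z_t$ with $z_0=\bar z_0$, together with probability vectors $(\lambda_{t,e})_e$ and points $z_{t,e}\in P_e$, such that

$$z_t=\sum_e\lambda_{t,e}z_{t,e},\qquad z_{t+1}=\sum_e\lambda_{t,e}F_e(z_{t,e}),\qquad 0\le t<H .$$

The points $z_{t,e}$ need not be codes. In particular, no relation such as $r_1\ge v^2$ is imposed on them.

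THEOREM 4.5. *Consider a relaxed run of length $H$. Suppose that either*

(i) *$H=\infty$, or*

(ii) *$H<\infty$, the true queue contains only zeros from time $H$ on, and the coordinate $r_1$ of $z_H$ is nonnegative.*

*Then $\lambda_{t,e_t}=1$ for all $t<H$. In particular, the relaxed run is the true run.*

*Proof.* Let $\gamma_t$ be the value of the infinite word $\omega(e_t)\omega(e_{t+1})\cdots$, which is everything the true run appends from time $t$ on. Let $\theta_t$ be the value of $d_td_{t+1}\cdots$, which is everything it reads from time $t$ on. Both numbers lie in $[0,B]$. If $\bar v_t,\bar w_t$ are the coordinates of $\bar z_t$, then

$$
\theta_t=\bar v_t+\gamma_t\bar w_t\in[d_t,d_t+1],\qquad
\theta_{t+1}=B(\theta_t-d_t),\qquad
\gamma_t=\bar\omega(e_t)+B^{-l(e_t)}\gamma_{t+1}.
$$

Define the affine functions

$$\Phi_t(z)=\big[(v+\gamma_tw-\theta_t)^2\big](z)+1-\chi_{\sigma_t}.$$

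Note that $\Phi_0(\bar z_0)=0$. We claim that, for every transition $e$ and every $z\in P_e$,

$$
B^{-2}\Phi_{t+1}(F_e(z))-\Phi_t(z)\ \le\ \begin{cases}0&\text{if }e=e_t,\\ -1/2&\text{if }e\ne e_t.\end{cases}\tag{4.6}
$$

Let $e=(\sigma,d)$, and put

$$\gamma'=\bar\omega(e)+B^{-l(e)}\gamma_{t+1},\qquad \theta'=\theta_t-d_t+d .$$

The number $\gamma'$ is the value of a word, so it lies in $[0,B]$. Also $\theta'\in[d,d+1]$. By (4.3),

$$v'+\gamma_{t+1}w'-\theta_{t+1}=B(v+\gamma'w-\theta').$$

Hence the coordinate $r_1$ cancels from the left side of (4.6), which equals $I_1+I_2+I_3$, where

$$
\begin{aligned}
I_1&=(v-\theta')^2-(v-\theta_t)^2,\\
I_2&=2(\gamma'-\gamma_t)r_2-2(\gamma'\theta'-\gamma_t\theta_t)w+(\gamma'^2-\gamma_t^2)r_3,\\
I_3&=B^{-2}\,\mathbf 1\{\sigma(e)\ne\sigma_{t+1}\}-\mathbf 1\{\sigma\ne\sigma_t\}.
\end{aligned}
$$

The bounds defining $P_e$ give $I_2\le5B^2\eta=5B^{-2}$. There are three cases.

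If $e=e_t$, then $\gamma'=\gamma_t$ and $\theta'=\theta_t$, and all three terms vanish.

If $d\ne d_t$, then $|v-\theta'|\le1$, whereas $|v-\theta_t|\ge2$ because distinct letters differ by at least $3$. The sum is at most $-3+6B^{-2}$.

If $d=d_t$ and $\sigma\ne\sigma_t$, then $I_1=0$, and the sum is at most $-1+6B^{-2}$.

Since $B\ge6$, this proves (4.6). Applying it at the points $z_{t,e}$ and averaging, we obtain

$$\Phi_{t+1}(z_{t+1})\le B^2\Big(\Phi_t(z_t)-\tfrac12(1-\lambda_{t,e_t})\Big).$$

Thus $\Phi_t(z_t)\le0$ for all $t$. If $\lambda_{t,e_t}<1$ for some $t$, then $\Phi_{t+1}(z_{t+1})<0$, and at each later step the absolute value is multiplied by at least $B^2$.

In case (i) this is impossible, since the $z_t$ lie in the convex hull of the boxes and the coefficients of $\Phi_t$ are bounded. In case (ii) we have $\gamma_H=\theta_H=0$, so that $\Phi_H(z_H)=r_1+1-\chi_{\sigma_H}\ge0$, again a contradiction. ∎

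The reason for using a queue can be seen in this proof. Every transition multiplies $v$ by the same factor $B$, so nothing is gained by redistributing $r_1$ among the points $z_{t,e}$. Writing takes place at the far end of the queue, where it contributes only the small term $I_2$.

**5. The feasibility region and the objective function.** We now let the machine operate on the decision $x$. Introduce registers $\tau=(u,a,h)$ ranging over the box

$$\Pi=[0,1]^{n+1}\times[-1,1]\times[0,1],\qquad u=(u_0,\dots,u_n).$$

The labels are the instructions below. Each defines a polytope of pairs $(\tau,\tau')\in\Pi\times\Pi$, given by $2u'=u$, $2h'\ge h$ and the conditions in the table.

| Instruction | Conditions |
|---|---|
| wait | $2a'=a$ |
| add $\pm u_i$ | $2a'=a\pm u_i$ |
| halve | $4a'=a$ |
| test | $a\le0,\quad a'=0$ |
| pay | $a\le 2h',\quad a'=0$ |

Let $G_e$ be the polytope of the instruction attached to the transition $e$. Define

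$$
\Gamma=\operatorname{conv}\bigcup_e\Big\{\big((z,\tau),(F_e(z),\tau')\big)\ \Big|\ z\in P_e,\ (\tau,\tau')\in G_e\Big\}.\tag{5.1}
$$

This is a rational polytope which depends only on the labeled machine. A *chain* of length $H$ is a sequence $X_t=(z_t,\tau_t)$ with $(X_t,X_{t+1})\in\Gamma$ for $0\le t<H$.

Given $\hat u\in[0,1]^{n+1}$, define the *account* $\hat a_t$ along the true run as follows. It starts at $\hat a_0=0$. A wait leaves it unchanged, an addition adds $\pm\hat u_i$, a halving divides it by two, and a test or a payment resets it to zero.

LEMMA 5.2. *Let $X_0=(\bar z_0,\hat u,0,0)$. Let $H=\infty$, or let $H$ be finite with the true queue zero from time $H$ on. In the latter case consider only chains whose last point has $r_1\ge0$.*

*A chain of length $H$ from $X_0$ exists if and only if $\hat a_t\le0$ whenever $t<H$ and $e_t$ is a test. Along any such chain $2^th_t$ is nondecreasing. When chains exist, the least possible value of $\sup_t2^th_t$ is the supremum of $0$ and the numbers $\hat a_t$ for which $t<H$ and $e_t$ is a payment.*

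*Proof.* Each set in the union (5.1) is convex, so a chain gives a relaxed run. By Theorem 4.5, all the weight at time $t$ is on $e_t$. The chains are therefore exactly the sequences with $z_t=\bar z_t$ and $(\tau_t,\tau_{t+1})\in G_{e_t}$.

After multiplying the registers at time $t$ by $2^t$, the conditions say the following. The first register is constantly $\hat u$, and $2^ta_t=\hat a_t$. The sequence $2^th_t$ is nondecreasing. At a test $\hat a_t\le0$, and at a payment $\hat a_t\le2^{t+1}h_{t+1}$.

The bounds of $\Pi$ cause no further restriction. Those on $u$ and $a$ are preserved by every instruction. The least choice of $h'$ is $\max(h,a)/2$ at a payment and $h/2$ otherwise, and it lies in $[0,1]$. This choice attains the stated value. ∎

We can now prove the main theorem.

THEOREM 5.3. *Fix $n\ge1$ and a rational $\beta\in(0,1]$. There are rational matrices $W,T$ and a rational vector $q\ge0$ such that, for every $K\subset R^n_+$ and every $Q:R^n_+\to[0,+\infty]$ equal to $+\infty$ off $K$, the following are equivalent.*

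(i) *$K$ and $Q$ are the feasibility region and the expected recourse cost of a stationary program.*

(ii) *$K$ and $\operatorname{epi}Q$ are convex and effectively closed.*

(iii) *For some rational $p_1,T_1$, they are the feasibility region and the optimal value of the stationary program*

$$
\inf\Big\{\sum_{t\ge1}\beta^{t-1}qy_t\ \Big|\ T_1x+Wy_1=p_1,\ \ Ty_{t-1}+Wy_t=0\ \ (t\ge2),\ \ y_t\ge0\Big\}.\tag{5.4}
$$

*For the pairs in* (ii) *with $Q=0$ on $K$, one can use another fixed matrix $T$, and $q=0$, so that every feasible policy satisfies $|y_t|=1+|x|$ for all $t$.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by Proposition 3.2. We construct $W,T,q$ and show that (ii) implies (iii).

Take a universal one-tape Turing machine which never halts and acts as follows. Its input describes an algorithm listing two families $\mathcal L,\mathcal M$ of dyadic affine functions on $R^n$. Whenever a function $\ell(x)=2^{-j}(g_0+\sum_i g_ix_i)$ with integers $g_i$ is listed, the machine issues a block of instructions. For each $i$ it adds $\operatorname{sign}(g_i)u_i$ a total of $|g_i|$ times. It then halves $j$ times. It ends with a test if $\ell$ was listed in $\mathcal L$, and with a payment if $\ell$ was listed in $\mathcal M$. At all other times it waits.

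Form the queue machine of Lemma 4.2 and the polytope $\Gamma$. They depend only on $n$. Let $(X^j,X'^j)$, $j=1,\dots,J$, be the vertices of $\Gamma$, and let $h^j,h'^j$ be the last coordinates of $X^j,X'^j$. With $\kappa=2/\beta$, put

$$W=(X^1,\dots,X^J),\qquad T=-\kappa\,(X'^1,\dots,X'^J),\qquad q_j=2h'^j-h^j\ge0 .$$

The coordinates $\chi$ of each $X^j$ and each $X'^j$ sum to one. In particular, $W$ satisfies Definition 2.2(ii).

Now let $(K,Q)$ satisfy (ii). Take the families of Corollary 3.4, and let $\bar z_0$ code the initial configuration for an algorithm which lists them. Write $\rho=1+|x|$, and define the rational data $p_1,T_1$ by

$$p_1-T_1x=\big(\rho\bar z_0,\ (1,x),\ 0,\ 0\big).$$

Summing the rows which belong to $\chi$ shows that every solution of the constraints in (5.4) has $|y_t|=\rho\kappa^{t-1}$. Hence $y_t/(\rho\kappa^{t-1})$ is a vector of convex weights on the vertices of $\Gamma$. The constraints say precisely that the resulting points of $\Gamma$ have the form $(X_{t-1},X_t)$ for an infinite chain with

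$$X_0=(\bar z_0,\hat u,0,0),\qquad \hat u=(1,x)/\rho .$$

Conversely, every such chain comes from a solution, by writing each pair $(X_{t-1},X_t)$ as a convex combination of vertices. The cost of the first $N$ stages is

$$\sum_{t=1}^N\rho(\beta\kappa)^{t-1}(2h_t-h_{t-1})=\rho\,2^Nh_N .$$

When the block for $\ell$ reaches its test or payment, the account equals $\ell(x)/\rho$. By Lemma 5.2, the program is feasible exactly when $\ell(x)\le0$ for all $\ell\in\mathcal L$. Its value is then the supremum of $0$ and the numbers $\ell(x)$, $\ell\in\mathcal M$. By (3.5), this is (iii).

For the last assertion, take $\kappa=1$ and $q=0$. The argument for feasibility does not depend on $\kappa$. ∎

The program (5.4) has no random element. Thus every stationary stochastic program has a deterministic equivalent which is itself a stationary *linear* program. So does any other stochastic program whose pair $(K,Q)$ satisfies (ii). If bounded decisions are wanted, one can apply the last assertion to the set $\operatorname{epi}Q$ and minimize $cx+\zeta$ over it.

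**6. Finitely many stages.** Randomness does not enlarge the class of deterministic equivalents over an infinite horizon. Over a finite horizon it allows a chain of length $2^m$ to be enforced in about $m$ stages.

THEOREM 6.1. *Fix $n$ and an algorithm which, given a binary word $s$ of length $k\ge1$, prints in time $2^{O(k)}$ a finite system of linear inequalities in $n$ variables with integer coefficients. Let $C(s)$ be the set of its solutions in $[0,1]^n$. Then $C(s)$ is the feasibility region of a program* (2.1) *with $N=O(k)$ stages and bounded variables, in which*

(i) *the matrices are nonrandom, do not depend on $s$, and are the same at all stages but the first and the last;*

(ii) *the right-hand side of each intermediate stage is a fixed function of one fair coin toss, and nothing else is random;*

(iii) *apart from $N$, only $p_1$ depends on $s$. It has $O(k)$ digits and is computable in polynomial time.*

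*Proof.* Take a one-tape Turing machine which runs the algorithm, issues a block of instructions for each printed inequality $g_0+\sum_i g_ix_i\le0$, and halts. This time the block follows the binary expansions of the numbers $|g_i|$. For each of their $j$ binary places, starting with the lowest, it adds $\operatorname{sign}(g_i)u_i$ for those $i$ which have a one in that place, and then halves. It ends with a test. For $\hat u=(1,x)$, the account at that test is $2^{-j}(g_0+\sum_i g_ix_i)$.

This machine halts in time $2^{O(k)}$. By Lemma 4.2, there is an integer $m$, a fixed multiple of $k$, such that the queue is zero from time $H=2^m$ on. Let

$$\Omega=[0,B^2]^{|S|+5}\times\Pi .$$

This box contains every point $(\bar z_t,\tau)$ with $\tau\in\Pi$, and all its points have $r_1\ge0$. By Lemma 5.2, $x\in C(s)$ if and only if $\Omega$ contains a chain of length $2^m$ starting at $X_0=(\bar z_0,(1,x),0,0)$.

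At each stage $t=1,\dots,m+1$ the decision consists of three points $U_t^-,U_t^0,U_t^+\in\Omega$. At stage $1$ we require $U_1^-=X_0$. At stages $2,\dots,m+1$ a coin $\varepsilon_t\in\{0,1\}$ is tossed, and we require, in the maximum norm,

$$
\begin{aligned}
\|(U_t^-,U_t^+)-(U_{t-1}^-,U_{t-1}^0)\|&\le B^2\varepsilon_t,\\
\|(U_t^-,U_t^+)-(U_{t-1}^0,U_{t-1}^+)\|&\le B^2(1-\varepsilon_t).
\end{aligned}\tag{6.2}
$$

At the last stage, $N=m+2$, the decision is a vector of convex weights expressing $(U_{m+1}^-,U_{m+1}^+)$ in terms of the vertices of $\Gamma$.

The diameter of $\Omega$ is $B^2$. So one line of (6.2) is an equation, and the other then holds automatically. The new pair $(U_t^-,U_t^+)$ is thus the left or the right half of the previous triple, according to the coin. The middle point $U_{t-1}^0$ is chosen before the toss, and is therefore common to both halves.

List the $2^{t-1}$ histories of stage $t$ in lexicographic order. By induction on $t$, their pairs $(U_t^-,U_t^+)$ are the consecutive pairs of one sequence in $\Omega$ starting at $X_0$. For $t=m+1$, the last stage says that this sequence is a chain of length $2^m$. Conversely, such a chain gives a feasible policy by repeated bisection, with $U_{m+1}^0$ arbitrary. Hence $K=C(s)$.

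To obtain the form (2.1), translate the variables, introduce slacks, and pad the first stage with variables fixed at zero. The word $s$ enters only through $m$ and $\bar z_0$, and $\bar z_0$ has $O(k)$ digits. ∎

COROLLARY 6.3. *Deciding whether a rational $x$ belongs to $K$, for a program* (2.1) *given by the list of its finitely many stages, is EXPTIME-complete.*

*More precisely, there are $\delta>0$ and a family of programs as in Theorem 6.1, with $n=1$ and $K=\{0\}$ or $K=\{1\}$, for which deciding between the two cases is EXPTIME-hard. Every deterministic Turing machine which does so takes more than $2^{\delta N}$ steps on infinitely many members of the family.*

*The same hardness and lower bound hold for computing the optimal value with error less than $1/2$. For programs with complete recourse, they hold for locating an optimal $x$ with error less than $1/2$.*

*Proof.* The linear program with one block for each history has exponential size. Linear programs can be solved in polynomial time [Khachiyan (1979)], so the problem belongs to EXPTIME.

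By padding, some EXPTIME-complete language is decidable in time $2^{O(k)}$. By the time hierarchy theorem [Hartmanis and Stearns (1965)], some language is decidable in time $2^{O(k)}$ but not in time $O(2^k)$. Let $\Lambda$ be the union of the two, distinguished by a leading bit. Apply Theorem 6.1 to the algorithm which prints $x\ge1$ if $s\in\Lambda$ and $x\le0$ otherwise.

The program is constructed from $s$ in polynomial time, which proves hardness. Moreover, $N\le Ck$ for a constant $C$. A machine taking at most $2^{N/(2C)}$ steps on all but finitely many of these programs would decide $\Lambda$ in time $O(2^k)$. So $\delta=1/(2C)$ will do.

With $c=1$ and $q_t=0$, the optimal value is the unique point of $K$. For the last assertion take $c=0$, and append to each $W_t$ the columns of $I$ and $-I$ with unit costs. The new program has complete recourse. Its recourse cost is nonnegative and vanishes exactly on the old set $K$, so its optimal $x$ is the unique point of that set. ∎

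Theorem 6.1 also gives a quantitative form of the representation in §5.

COROLLARY 6.4. *Let $C\subset[0,1]^n$ be nonempty, compact and convex. Suppose its support function can be evaluated at a rational point, with error at most $\varepsilon$, in time polynomial in $1/\varepsilon$ and the length of the point. Then for every $k\ge1$ there is a program as in Theorem 6.1, with $O(k)$ stages and matrices independent of $k$, whose feasibility region contains $C$ and lies within $l_1$-distance $2^{-k}$ of it.*

*Proof.* Let $\psi$ be the support function, $\tilde\psi$ its approximation, and $\varepsilon=2^{-k}/(2n+2)$. On an input of length $k$, print the inequalities $gx\le\tilde\psi(g)+\varepsilon$, with denominators cleared, for all $g\in\varepsilon Z^n\cap[-1,1]^n$. This takes time $2^{O(k)}$, and the inequalities hold on $C$. If $x\in[0,1]^n$ satisfies them, then rounding to the grid gives $gx-\psi(g)\le(2n+2)\varepsilon$ for every $g\in[-1,1]^n$. The maximum of the left side is the $l_1$-distance from $x$ to $C$. ∎

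**7. Regularity of the equivalent program.** Theorem 5.3 reduces questions about the regularity of stationary programs to questions about convex sets. We record three consequences.

COROLLARY 7.1. (i) *Every closed convex subset of $R^n_+$ which is semialgebraic over the rationals is the feasibility region of a stationary program with nonrandom matrices.*

(ii) *The finite values $Q(0)$ of stationary programs are exactly the limits of bounded, nondecreasing, computable sequences of nonnegative rationals.*

(iii) *There is a stationary program with $K=R_+$ and $Q(x)=1/x$, where $Q(0)=+\infty$.*

*Proof.* By Tarski's decision procedure for the real field, one can decide whether a rational box misses a set which is semialgebraic over the rationals. Such a set is therefore effectively closed if it is closed. This gives (i) and (iii).

In (ii), necessity follows from $Q(0)=\sup_N Q_N(0)$, shown in the proof of Proposition 3.2. Conversely, a constant function equal to such a limit has an effectively closed epigraph. ∎

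Some of the sets in (i) are not projections of spectrahedra [Scheiderer (2018)], and some of the numbers in (ii) are not computable [Specker (1949)]. Parts (i) and (iii) show that three basic two-stage properties are lost over an infinite horizon. These are the polyhedrality of $K$ for fixed matrices, the equality of $K$ with $\{x\mid Q(x)<+\infty\}$, and the Lipschitz property [Wets (1974), Thms. 4.10, 4.1 and 7.7].

We turn to duality. Following Wets (1974), §8, the dual of (3.1) is

$$
\text{Find }\sup_\pi\ \inf_{x\in K}\ \{cx+Q(x)+\pi(b-Ax)\}.\tag{7.2}
$$

Wets gave a program with an infinite duality gap and asked whether a finite gap can occur. It can, and the following example does not need the preceding theory. It transcribes a familiar type of example from conic programming into his two-stage model, in which continuous distributions are allowed.

*Example 7.3.* Let $(\xi_1,\xi_2)$ be uniformly distributed on the unit disk. Consider the program

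$$
\begin{aligned}
\text{Minimize } & x_3\\
\text{subject to } & x_1=0,\\
&(1+\xi_1)x_1+(1-\xi_1)x_2-\xi_2x_3-y=-\xi_2\quad\text{a.s.},\\
&x\ge0,\quad y\ge0 .
\end{aligned}
$$

A recourse exists with probability one if and only if $x_1+x_2+\xi_1(x_1-x_2)+\xi_2(1-x_3)\ge0$ on the whole disk. Thus

$$K=\{x\ge0\mid 4x_1x_2\ge(1-x_3)^2\},\qquad Q=0\text{ on }K .$$

The constraint $x_1=0$ forces $x_3=1$, so the optimal value is $1$. On the other hand, $K$ contains $(\varepsilon,1/(4\varepsilon),0)$ for every $\varepsilon>0$. Hence the infimum in (7.2) is at most $0$ for every $\pi$, and it equals $0$ for $\pi=0$. Both programs are solvable, and the gap is $1$.

With two stages, the weak covariance condition and a finite optimal value, a gap requires a random technology matrix [Wets (1974), Thms. 4.10 and 8.11]. By Theorem 5.3, the same pair $(K,Q)$, and hence the same gap, arises from a stationary program with no random element at all.
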